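\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hd}[1]{\par\vspace{.3cm}\noindent{\bf #1}}
\begin{document}

\begin{center}
{\large\bf Dimension thresholds for split general quasi-variational\\ inequality problems in Euclidean spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study general quasi-variational inequalities in $\R^n$ whose forward step has Lipschitz constant $a<1$ and whose projections depend on the state with Lipschitz constant $b<1$. The solution is unique when $a^2+b^2<1$. We show that this is the first of infinitely many thresholds. The solution set contains no bi-Lipschitz ball of dimension greater than $d=n-\lceil n/\lfloor J\rfloor\rceil$, where $J=J(a,b)$ is an explicit ratio of elliptic integrals, and $d$ is attained whenever $J$ is not an integer. For semialgebraic data and nonintegral $J$, this determines exactly in which dimensions a generic consistent linear coupling of two such inequalities always isolates their common solution. A fixed proportion below that threshold, exponentially many queries can be necessary. For ordinary quasi-variational inequalities with constants just beyond the first threshold and a Gaussian coupling, we prove the converse: a fixed proportion above it, Kazmi's projection algorithm reduces the error linearly for exponentially many iterations, with high probability, even if each inequality has a continuum of solutions.

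\vspace{.25cm}
\noindent{\bf Keywords:} Split general quasi-variational inequality problem, solution set, elliptic integrals, iterative algorithms, Gaussian matrices.

\hd{1. Introduction}

\vspace{.3cm}
For $i\in\{1,2\}$, let $H_i=\R^{n_i}$, let $f_i,g_i:H_i\to H_i$, and let $C_i(x)\subseteq H_i$ be nonempty, closed and convex for each $x\in H_i$. We omit the index when only one space is involved. The {\it general quasi-variational inequality problem} (GQVIP) asks for $x$ with
$$g(x)\in C(x),\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in C(x).\eqno(1.1)$$
For $g=I$ it is the quasi-variational inequality problem (QVIP) of Bensoussan, Goursat and Lions [1].

Following the split variational inequality problem of Censor, Gibali and Reich [2], Kazmi [3] coupled two such problems by a linear map $A:H_1\to H_2$. His {\it split general quasi-variational inequality problem} (SpGQVIP) asks for $x$ such that
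$$x\ \text{solves (1.1) for }(f_1,g_1,C_1),\eqno(1.2a)$$
$$Ax\ \text{solves (1.1) for }(f_2,g_2,C_2).\eqno(1.2b)$$
We write SpQVIP when $g_1$ and $g_2$ are identities.

Two constants govern the theory of (1.1). For $g=I$, they are the Lipschitz constant $a$ of $I-\rho f$ and the Lipschitz constant $b$ of $x\mapsto P_{C(x)}z$. Noor and Oettli [4] obtained a unique solution for $a+b<1$. Nesterov and Scrimali [5] weakened this to $b<\alpha/\beta$ for $\alpha$-strongly monotone, $\beta$-Lipschitz $f$. With $a^2=1-\alpha^2/\beta^2$, their condition reads $a^2+b^2<1$. Wachsmuth [6] showed that it is sharp. Recent projection methods allow nonunique solutions, but keep a smallness condition of the same kind [7] or assume monotonicity properties of the residual [8]. Without such conditions, monotone QVIPs are PPAD-hard [9].

The convergence proof in [3] rests on $\theta_1(1+\gamma\|A\|^2\theta_2)<1$, where $\theta_i=a_i+b_i$. Then (1.2a) alone determines $x$, and (1.2b) only worsens the estimate. The purpose of a split problem, however, is that the second inequality should select among the solutions of the first. We ask when it can do so, for arbitrary $a_i,b_i<1$.

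Our main result, Theorem 3.1, bounds the dimension of the solution set of (1.1) by an explicit integer $d$, which is attained except possibly on countably many curves in the $(a,b)$-square. Up to rounding, $d/n$ takes only the values
$$0,\quad \tfrac12,\quad \tfrac23,\quad \tfrac34,\ \dots$$
The first jump is on the circle $a^2+b^2=1$. On the diagonal $a=b$ the jumps are at $\cos\frac\pi4,\cos\frac\pi6,\cos\frac\pi8,\dots$ We know of no earlier result on the later thresholds or on the size of the jumps.

For the split problem the critical relation is $n_2=d_1+d_2$. At or above it, a generic consistent coupling of semialgebraic problems isolates the solution (Theorem 3.2). Below it, off the exceptional curves, this fails, and a proportional deficit makes even uniquely solvable problems exponentially hard (Theorem 3.3). For SpQVIPs just outside the circle and Gaussian $A$, the same relation is asymptotically the threshold for Kazmi's algorithm (Theorem 3.4). Theorem 3.5 gives a sufficient condition, not claimed to be sharp, for all $a_1,b_1<1$ when $a_2^2+b_2^2<1$.

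We use Gordon's comparison theorem [10] as it is used in compressed sensing; see [11] for phase transitions of convex problems. The sets arising here need not be convex, and the new step is the estimate of their Gaussian width.

\hd{2. Iterative algorithms}

\vspace{.3cm}
The metric projection $P_C$ onto a closed convex set is monotone and nonexpansive, and it is the gradient of $\frac12\|z\|^2-\frac12\dist(z,C)^2$. The map $I-P_C$ is nonexpansive, and
$$p=P_Cz\quad\Longrightarrow\quad p=P_C\big(p+t(z-p)\big)\quad\forall t\ge0.\eqno(2.1)$$
For $\rho>0$, the solutions of (1.1) are the zeros of
$$R(x)=g(x)-P_{C(x)}\big(g(x)-\rho f(x)\big).$$

\hd{Assumption 2.1.} Let $0<a,b<1$. The map $g$ is a bi-Lipschitz bijection of $\R^n$ and, for a fixed $\rho>0$ and all $x,y,z$,
$$\|(g-\rho f)(x)-(g-\rho f)(y)\|\le a\|g(x)-g(y)\|,$$
$$\|P_{C(x)}z-P_{C(y)}z\|\le b\|g(x)-g(y)\|.$$

We then say that the problem has {\it type} $(a,b)$. Translations and dilations preserve the type. We have $R=(I-T)\circ g$, where
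$$T(u)=P_{C(g^{-1}u)}F(u),\qquad F(u)=u-\rho f(g^{-1}u).\eqno(2.2)$$
The problem is {\it semialgebraic} if the graphs of $f,g,C$ are semialgebraic. Then so are those of $T$ and $R$. We use the basic facts on semialgebraic sets and their dimension from [12, Chapter 2].

\hd{Definition 2.1.} For $0<a,b<1$, put
$$\Theta(\varphi)=\int_0^\varphi\frac{ds}{\sqrt{a^2(1-b^2)\cos^2s+b^2(1-a^2)\sin^2s}},\qquad J(a,b)=\frac{\Theta(\pi/2)}{\Theta(\arccos b)},$$
$$j=\lfloor J(a,b)\rfloor,\qquad d=d(n;a,b)=n-\lceil n/j\rceil.$$
We write $d_i=d(n_i;a_i,b_i)$.

The function $J$ is continuous, $J>1$, and $J(a,a)=\pi/(2\arccos a)$. We show after Lemma 3.2 that $J-2$ has the sign of $a^2+b^2-1$.

As in [3], we assume that the split problem has a solution. The next definition keeps it consistent while $A$ varies.

\hd{Definition 2.2.} Fix two problems of types $(a_i,b_i)$ and a solution $x_i^*$ of each. For an $n_2\times n_1$ matrix $A$, let $\mathrm{Sp}(A)$ be (1.2a-b) with the second problem translated so that $x_2^*$ moves to $Ax_1^*$. Its solutions are the zeros of
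$$r_A(x)=\|R_1(x)\|+\|R_2(x_2^*+A(x-x_1^*))\|.$$

For the SpQVIP we consider two schemes, with $0<\alpha<1$ and $\gamma>0$.

\hd{Iterative algorithm 2.1 [3].} From $x^0\in H_1$, compute for $k\ge0$
$$y^k=P_{C_1(x^k)}\big(x^k-\rho_1f_1(x^k)\big),\qquad z^k=P_{C_2(Ay^k)}\big(Ay^k-\rho_2f_2(Ay^k)\big),$$
$$x^{k+1}=(1-\alpha)x^k+\alpha\big[y^k+\gamma A^*(z^k-Ay^k)\big].$$

Replacing $Ay^k$ by $Ax^k$ gives the simultaneous form.

\hd{Iterative algorithm 2.2.} From $x^0\in H_1$, compute for $k\ge0$
$$x^{k+1}=x^k-\alpha\big[R_1(x^k)+\gamma A^*R_2(Ax^k)\big].$$

When applied to $\mathrm{Sp}(A)$, both schemes use the translated second problem. They commute with translations, so in proofs about $\mathrm{Sp}(A)$ we take $x_1^*=0$ and $x_2^*=0$.

\hd{3. Results}

\hd{Theorem 3.1.} {\it The solution set of a GQVIP of type $(a,b)$ in $\R^n$ contains no bi-Lipschitz image of a ball of dimension greater than $d=d(n;a,b)$. In particular, its dimension is at most $d$ if the problem is semialgebraic. If $J(a,b)$ is not an integer, there is a semialgebraic QVIP of type $(a,b)$, with $C(x)=m(x)+C$, whose solution set is the unit ball of a $d$-dimensional subspace.}

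\vspace{.3cm}
The proof needs three lemmas. Let $\mathcal M(a,b)$ be the set of $n\times n$ matrices
$$M=aPU+b(I-P)V,\qquad P=P^*,\quad 0\preceq P\preceq I,\quad \|U\|,\|V\|\le1.$$
Call a Lipschitz map $T:\R^n\to\R^n$ {\it admissible} if there are an $a$-Lipschitz map $F$ and, for each $t\ge1$, a map $\Pi_t(x,z)$ such that
$$T(x)=\Pi_t\big(x,\;T(x)+t(F(x)-T(x))\big),\eqno(3.1)$$
where $\Pi_t$ is $b$-Lipschitz in $x$ and is a monotone nonexpansive gradient field in $z$. By (2.1), the map (2.2) is admissible, with $\Pi_t(u,z)=P_{C(g^{-1}u)}z$.

\hd{Lemma 3.1.} {\it Let $T$ be admissible and let $\psi$ be a Lipschitz map from an open subset of $\R^k$ to $\R^n$. At almost every point, $D(T\circ\psi)=M\,D\psi$ for some $M\in\mathcal M(a,b)$.}

\hd{Proof.} By Rademacher's theorem it suffices to consider a point, say $0$, where $\psi$, $T\circ\psi$ and $F\circ\psi$ have derivatives $X$, $Y$ and $Z$. Since $\|Zs\|\le a\|Xs\|$ for all $s$, we have $Z=aUX$ with $\|U\|\le1$.

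Fix $t$. We first prove a chain rule of Clarke's kind [13]. Put $\ell(s)=(Xs,\,Ys+t(Z-Y)s)$, and let $q$ be the argument of $\Pi_t$ in (3.1) at $x=\psi(0)$. As $\Pi_t$ is Lipschitz,
$$\Pi_t(q+\ell(s))=\Pi_t(q)+Ys+o(\|s\|).$$
Mollify $\Pi_t$ at scale $r^2$. The Jacobians of the mollification lie in the compact convex set of pairs $(W,P)$ with $\|W\|\le b$, $P=P^*$ and $0\preceq P\preceq I$. Average them over the points $q+\ell(s)$, $s\in[0,r]^k$. By the fundamental theorem of calculus, this average composed with $\ell$ tends to $Y$ as $r\to0$. Hence some pair $(W_t,P_t)$ in that set satisfies
$$Y-W_tX=tP_t\,(Z-Y+Y/t).$$
With $\hat P_t=tP_t(I+tP_t)^{-1}$, this becomes
$$Y-W_tX=\hat P_t\,(Z-W_tX+Y/t).$$
Let $t\to\infty$ along a sequence on which $(W_t,\hat P_t)\to(W,P)$. Then $Y=PZ+(I-P)WX$, as required. $\square$

\vspace{.3cm}
Every $M\in\mathcal M(a,b)$ satisfies
$$\|M^*z\|\le a\|Pz\|+b\|(I-P)z\|\le\sqrt{a^2+b^2}\,\|z\|\eqno(3.2)$$
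and $\tr M\le a\tr P+b\tr(I-P)$. Taking $\psi=I$ in Lemma 3.1, we find that
$$T\text{ is }\sqrt{a^2+b^2}\text{-Lipschitz},\qquad \tr DT\le n\max\{a,b\}\ \text{ a.e.}\eqno(3.3)$$

\hd{Lemma 3.2.} {\it {\rm(i)} There is $\theta<1$, depending only on $(a,b)$, such that each $M\in\mathcal M(a,b)$ satisfies $\|M^*z\|\le\theta\|z\|$ on some subspace of dimension at least $n/j$.

{\rm(ii)} If $J$ is not an integer, there are a diagonal matrix $P$ with entries in $[0,1)$ and first entry $0$, a subspace $S$ of dimension $d$, and linear isometries $U,V:S\to\R^n$ such that $aPUv+b(I-P)Vv=v$ for all $v\in S$.}

\hd{Proof.} The function $\Theta$ is a constant multiple of $\int_0^\varphi(1-\kappa\sin^2s)^{-1/2}ds$, where $\kappa=(a^2-b^2)/(a^2(1-b^2))<1$. The addition theorem for elliptic integrals [14, Chapter XXII] says that $\Theta(\varphi')-\Theta(\varphi)=\Theta(\chi)$ implies
$$\cos\varphi\cos\varphi'+\sqrt{1-\kappa\sin^2\chi}\;\sin\varphi\sin\varphi'=\cos\chi.$$
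It extends from $0\le\kappa<1$ to negative $\kappa$ by analyticity. For $\chi=\arccos b$ the square root equals $b/a$. Define $\varphi_i$ by $\Theta(\varphi_i)=i\,\Theta(\arccos b)$. Then the two equations
$$ap_i=\sin\varphi_i\sin\varphi_{i+1},\qquad b(1-p_i)=\cos\varphi_i\cos\varphi_{i+1}\eqno(3.4)$$
define the same number $p_i$.

Let $l=\lceil J\rceil-1\ge1$. Since $l<J\le l+1<2J$, we have $0=\varphi_0<\dots<\varphi_l<\pi/2\le\varphi_{l+1}<\pi$. Hence
$$0=p_0<p_1<\dots<p_{l-1}<1\le p_l.$$
For $1\le i\le l$, put
$$t_i=\sin^2\varphi_i,\qquad q_i(p)=\frac{a^2p^2}{t_i}+\frac{b^2(1-p)^2}{1-t_i}.$$
By (3.4), $q_i(p_{i-1})=q_i(p_i)=1$. By convexity, $q_i\le1$ on $[p_{i-1},p_i]$.

(i) These $l$ intervals cover $[0,1]$. So, for $M\in\mathcal M(a,b)$, the spectral subspace of $P$ belonging to one of them, say the $i$th, has dimension at least $n/l$. On it, (3.2) and the Cauchy--Schwarz inequality give
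$$\|M^*z\|^2\le\langle q_i(P)z,z\rangle\le\|z\|^2.$$
Now choose $\theta\in(\max\{a,b\},1)$ with $J(a/\theta,b/\theta)<j+1$. The integer $l$ belonging to $(a/\theta,b/\theta)$ is at most $j$. Apply the preceding estimate to $M/\theta\in\mathcal M(a/\theta,b/\theta)$.

(ii) Here $l=j$. Suppose first that $n\le j$. Number the coordinates $0,\dots,n-1$, and let $P=\mathrm{diag}(p_0,\dots,p_{n-1})$. For $1\le i\le n-1$, (3.4) gives $ap_{i-1}<t_i<ap_i$. Thus there is a unit vector $z_i$, whose nonzero coordinates are exactly $i-1$ and $i$, with $a\|Pz_i\|=t_i$. Since $q_i(P)z_i=z_i$, we also have $b\|(I-P)z_i\|=1-t_i$.

The $z_i$ are linearly independent. On their span $S$ define
$$Uz_i=\frac{aPz_i}{t_i},\qquad Vz_i=\frac{b(I-P)z_i}{1-t_i}.$$
These are unit vectors, and $aPUz_i+b(I-P)Vz_i=q_i(P)z_i=z_i$. Vectors whose indices differ by at least two have disjoint supports. The supports of $z_i$ and $z_{i+1}$ meet only in coordinate $i$, so $U$ and $V$ multiply $\langle z_i,z_{i+1}\rangle$ by
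$$\frac{a^2p_i^2}{t_it_{i+1}}\qquad\text{and}\qquad\frac{b^2(1-p_i)^2}{(1-t_i)(1-t_{i+1})},$$
respectively. Both factors equal $1$ by (3.4). Hence $U$ and $V$ are isometries, and $\dim S=n-1$.

For general $n$, take the direct sum of $\lceil n/j\rceil$ such examples, each of size at most $j$. $\square$

\vspace{.3cm}
By (3.4), $J-2$ has the sign of $1-p_1$. The roots of $q_1-1$ are $0$ and $p_1>0$, so this is the sign of $q_1(1)-1=a^2/(1-b^2)-1$, as claimed in Section 2.

\hd{Lemma 3.3.} {\it Let $J(a,b)$ be nonintegral. There are $\eta\in(0,1)$, depending only on $(a,b)$, and a $d$-dimensional subspace $S$ with closed unit ball $B_S$, with the following property. Every $(1+\eta)$-Lipschitz map $\Phi:\R^n\to B_S$ is the map $T$ of a QVIP of type $(a,b)$ with $\rho=1$ and $C(x)=m(x)+C$. Here $C$ is a fixed semialgebraic set, and $x-f(x)$ and $m(x)$ are fixed semialgebraic functions of $\Phi(x)$.}

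\hd{Proof.} Choose $a'<a$ and $b'<b$ with $j<J(a',b')<j+1$. Take $P,S,U,V$ from Lemma 3.2(ii) for $(a',b')$, now numbering the coordinates $1,\dots,n$. Let $\mathcal I=\{i:P_{ii}>0\}$, let $h_i=1/P_{ii}-1$ for $i\in\mathcal I$, and put
$$C_0=\Big\{u:\ u_1\le-\tfrac12\sum_{i\in\mathcal I}h_iu_i^2,\quad u_i=0\text{ for }i\notin\mathcal I\cup\{1\}\Big\}.$$
For $z$ near $e_1$, the point $u=P_{C_0}z$ has $u_1=z_1-\lambda$ and $u_i=z_i/(1+\lambda h_i)$ for $i\in\mathcal I$, where
$$\lambda=z_1+\tfrac12\sum_{i\in\mathcal I}\frac{h_iz_i^2}{(1+\lambda h_i)^2}.$$
By the implicit function theorem, $P_{C_0}$ is smooth near $e_1$, and $DP_{C_0}(e_1)=P$.

Let $C=\tau C_0$, $Z=a'U-b'V$ and $E(v)=P_C(\tau e_1+Zv)-PZv$. The Lipschitz constant of $E$ on $B_S$ tends to $0$ as $\tau\to\infty$. With $v=\Phi(x)$, set
$$x-f(x)=\tau e_1+a'Uv-E(v),\qquad m(x)=b'Vv-E(v).$$
Choose $\eta$ with $(1+\eta)a'<a$ and $(1+\eta)b'<b$. For large $\tau$, the two displayed maps are $a$- and $b$-Lipschitz. Since $P_{m+C}z=z-(I-P_C)(z-m)$, the problem has type $(a,b)$. Finally,
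$$T(x)=m(x)+P_C(\tau e_1+Zv)=b'Vv+PZv=v.\qquad\square$$

\hd{Proof of Theorem 3.1.} The map $g$ carries the solution set onto the fixed point set of $T$. Let $\psi$ be a bi-Lipschitz map from a $k$-dimensional ball into the fixed point set of any admissible $T$. At almost every point, $D\psi$ has rank $k$ and $D\psi=M\,D\psi$ for some $M\in\mathcal M(a,b)$. By Lemma 3.2(i), $I-M^*$ has rank at least $\lceil n/j\rceil$. Thus $k\le d$. A semialgebraic set of dimension $k$ contains a smooth $k$-dimensional ball, which gives the second assertion. For the last, take $\Phi=P_{B_S}$ in Lemma 3.3. $\square$

\vspace{.3cm}
We turn to the split problem.

\hd{Theorem 3.2.} {\it Fix semialgebraic GQVIPs of types $(a_i,b_i)$ with solutions $x_i^*$.

{\rm(i)} If $n_2>d_1+d_2$, then $x_1^*$ is the only solution of $\mathrm{Sp}(A)$ for almost every $A$.

{\rm(ii)} If $n_2\ge d_1+d_2$, then for almost every $A$ there is $c>0$ with $r_A(x)\ge c\|x-x_1^*\|$ near $x_1^*$. In particular, $x_1^*$ is isolated.

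Conversely, let $n_2<d_1+d_2$ and let both $J(a_i,b_i)$ be nonintegral. Then there are semialgebraic QVIPs of these types such that, for every $A$, the problem $\mathrm{Sp}(A)$ has a segment of solutions through $x_1^*$.}

\hd{Proof.} (i) Let $Z_i$ be the two solution sets. The semialgebraic set
$$\{(x,v,A):x\in Z_1\setminus\{0\},\ v\in Z_2,\ Ax=v\}$$
has dimension at most $d_1+d_2+n_1n_2-n_2<n_1n_2$. Its projection to the space of matrices is therefore a null set.

(ii) A semialgebraic Lipschitz map has one-sided directional derivatives, because a bounded semialgebraic function of $t$ has a limit as $t\downarrow0$. The difference quotients converge locally uniformly in the direction, and the limit map is semialgebraic. Denote these derivatives at the solution by primes. Then $R_i'=(I-T_i')\circ g_i'$, and $g_i'$ is injective.

Differentiating (3.1) shows that $T_i'$ is admissible, since the conditions on $F$ and $\Pi_t$ pass to locally uniform limits of difference quotients. By the proof of Theorem 3.1, the cone $K_i=\{R_i'=0\}$ has dimension at most $d_i$. Its intersection with the unit sphere has dimension at most $d_i-1$. The count in (i) now shows that, for almost every $A$, no unit vector $e\in K_1$ has $Ae\in K_2$. Hence $\|R_1'(e)\|+\|R_2'(Ae)\|$ has a positive minimum on the unit sphere. Uniform convergence of the difference quotients gives the error bound.

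For the converse, take problems with solution sets $B_{S_i}$ and $x_i^*=0$. The space $\{x\in S_1:Ax\in S_2\}$ has dimension at least $d_1+d_2-n_2>0$. $\square$

\vspace{.3cm}
Below the threshold, a promise of uniqueness does not make the problem easy. In the next theorem a method is given $A$ and the whole second problem, and a query at $x$ returns $f_1(x)$ and the set $C_1(x)$. The proof combines Lemma 3.3 with the classical hidden bump argument [15].

\hd{Theorem 3.3.} {\it Let both $J(a_i,b_i)$ be nonintegral, let $0<\epsilon<1$, and let $n_2\le d_1+d_2-\epsilon n_1$. For almost every $A$ there is a random semialgebraic SpQVIP of these types with matrix $A$, whose first problem does not depend on $A$, with the following properties. Almost surely it has exactly one solution $x^*$, and $\|x^*\|\le1$. Every randomized method with $N$ queries returns a point within $\sqrt\epsilon/4$ of $x^*$ with probability at most
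$$(N+1)\,2^{-\epsilon n_1}+o(1)\qquad(n_1\to\infty).$$}

\hd{Proof.} Take $S_1,S_2$ from Lemma 3.3, and $\eta$ for the first type. Let $x^*$ be uniform in $B_{S_1}$, and put $s=\sqrt\epsilon/4$ and $\pi=P_{B_{S_1}}$. Build the first problem from
$$\Phi(x)=\big(1-\eta\min\{s,\|\pi x-x^*\|\}\big)\,\pi x.$$
This map is $(1+\eta)$-Lipschitz, and its fixed points are $0$ and $x^*$.

Let $B=P_{S_2^\perp}A$. Dilate and translate the example of Theorem 3.1 to get a second problem with solution set $Bx^*+\|A\|B_{S_2}$. This set contains $Ax^*$. Since $d_1>0$ and $d_2<n_2$, the restriction of $B$ to $S_1$ is nonzero for almost every $A$. Then $Bx^*\ne0$ almost surely, which excludes the solution $0$.

The space $K=S_1\cap\ker B$ has dimension $k\ge\epsilon n_1$. Write $x^*=x'+x''$ with $x''\in K$ and $x'\perp K$. The second problem depends only on $x'$. Given $x'$, the point $x''$ is uniform in a ball of $K$ of radius $\varrho\ge\|x''\|$. As $\|x''\|^2d_1/k\to1$ in probability, we have $\varrho\ge2s$ with probability $1-o(1)$.

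Fix such an $x'$ and the random choices of the method. Run the method with $(1-\eta s)\pi$ in place of $\Phi$. Its queries and output are $N+1$ points that do not depend on $x''$. Each such point $x$ satisfies $\|\pi x-x^*\|\le s$ with probability at most $2^{-k}$. If none does, the true run is identical and its output fails. $\square$

\vspace{.3cm}
For the convergence results the data need not be semialgebraic. Call $A$ {\it Gaussian} if its entries are independent $N(0,1/n_2)$ variables. The two problems, their solutions $x_i^*$ and the point $x^0$ are fixed before $A$ is drawn.

\hd{Theorem 3.4.} {\it Let $0<a_i,b_i<1$, $a_1^2+b_1^2=1$ and $a_2^2+b_2^2\le1$. Put $c_*=\frac12$ if $a_2^2+b_2^2<1$, and $c_*=1$ otherwise. For each $\epsilon>0$ there are $\lambda,c\in(0,\frac12)$ and $K$, depending only on $a_i,b_i,\epsilon$, with the following property.

Take QVIPs of types $((1+\lambda)a_i,(1+\lambda)b_i)$ with solutions $x_i^*$. Let $n_2\ge(c_*+\epsilon)n_1$ and let $A$ be Gaussian. Apply Iterative algorithm 2.1 to $\mathrm{Sp}(A)$ with $\alpha=\frac12$ and $\gamma=\frac1{18}$. Then for each $N\ge1$, with probability at least $1-KNe^{-cn_1}$,
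$$\|x^k-x_1^*\|\le(1-c)^k\|x^0-x_1^*\|\qquad(0\le k\le N).\eqno(3.5)$$}

The constant $c_*$ is sharp. Indeed, for all small $\lambda>0$ these types have nonintegral $J$, with $d_1=\lfloor n_1/2\rfloor$, and with $d_2=0$ or $d_2=\lfloor n_2/2\rfloor$ in the two cases. For $n_2\le(c_*-\epsilon)n_1$ and large $n_1$, Theorem 3.3 therefore gives an exponential lower bound for every method.

\hd{Lemma 3.4.} {\it Let $0<a,b<1$, $a^2+b^2=1$ and $\delta>0$. There is $\xi>0$, independent of $n$, with the following property. Let $T$ belong to a QVIP in $\R^n$ of type $((1+\lambda)a,(1+\lambda)b)$, where $0\le\lambda\le\xi$. Let $G\sim N(0,I/n)$, and let $v$ be a measurable function of $G$ with $\|v\|\le3$ and $\|v-Tv\|\le\xi$. Then $\omega=\E\langle v,G\rangle$ satisfies
$$2\omega^2\le\E\|v\|^2+\delta.$$}

\hd{Proof.} Replacing $G$ by $-G$ if necessary, we may assume $\omega>0$. Since $J(a,b)=2$, we can apply Lemma 3.2(i) to a slightly larger type with $J<3$. This gives a fixed $\theta<1$ such that, for all small $\lambda$ and almost every $x$, we have $\|DT(x)^*z\|\le\theta\|z\|$ on a subspace of dimension at least $n/2$.

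Let $s>0$ with $s\lambda<1$, and put $H=I+s(I-T)$. By (3.3), $H$ is Lipschitz and $(1-s\lambda)$-strongly monotone, so it is a bi-Lipschitz bijection. Almost everywhere, all singular values of $DH$ are at least $1-s\lambda$, and at least half are at least $1+s(1-\theta)$. Thus $Q=2H^{-1}-I$ satisfies
$$\tr DQ\le\tau n\ \text{ a.e.},\qquad\tau=\frac1{1-s\lambda}+\frac1{1+s(1-\theta)}-1.$$
For increments of $y$, $x=Hy$ and $Qx=2y-x$, strong monotonicity gives $\|\Delta Q\|^2\le\|\Delta x\|^2+4s\lambda\|\Delta y\|^2$. So $Q$ has Lipschitz constant at most $\Lambda=(1+s\lambda)/(1-s\lambda)$. Also
$$\|Qv-v\|=2\|H^{-1}v-H^{-1}Hv\|\le\sigma:=2s\xi/(1-s\lambda).$$

Gaussian integration by parts gives
$$\E\langle Q(\omega G),G\rangle=\frac\omega n\,\E\tr DQ(\omega G)\le\tau\omega.$$
Since $\E\|G\|^2=1$ and $\E\|v-\omega G\|^2=\E\|v\|^2-\omega^2$, we obtain
$$(1-\tau)\omega\le\E\langle v-Q(\omega G),G\rangle\le\sigma+\Lambda\sqrt{\E\|v\|^2-\omega^2}.$$
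Choose first $s$ large and then $\xi$ small. This makes $\tau$, $\sigma$ and $\Lambda-1$ arbitrarily small. As $\omega\le3$ and $\|v\|\le3$, the claim follows. $\square$

\vspace{.3cm}
We use the following form of Gordon's theorem [10]. Let $G_i\sim N(0,I/n_i)$. Let $B_1$ be a compact subset of the unit sphere of $H_1$ and $B_2$ a compact subset of $H_2$, both nonempty. For Gaussian $A$,
$$\E\dist(AB_1,B_2)\ge\E\dist(G_2,B_2)-\sqrt{\frac{n_1}{n_2}}\;\E\max_{e\in B_1}\langle e,G_1\rangle.\eqno(3.6)$$
It is the min--max comparison applied to $\min_{e,v}\max_{\|y\|=1}\langle Ae-v,y\rangle$. We also use three standard consequences of Gaussian concentration [16]. The variable $\dist(AB_1,B_2)$ falls $t$ below its mean with probability at most $e^{-n_2t^2/2}$. The variance of $\dist(G_2,B_2)$ is at most $1/n_2$. If $n_2\ge n_1/2$, then $\|A\|\le3$ except with probability exponentially small in $n_1$.

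\hd{Proof of Theorem 3.4.} Enlarging $K$, we may assume that $n_1$ is large. For small $\delta>0$, take $\xi$ from Lemma 3.4, valid for both types if $c_*=1$, and let $\lambda\le\xi$. Put
$$B_1=\{e:\|e\|=1,\ \|R_1e\|\le\xi\},\qquad B_2=\{v:\|v\|\le3,\ \|R_2v\|\le\xi\}.$$
If $B_1$ is nonempty, apply the lemma to a maximizer of $\langle e,G_1\rangle$ over $B_1$. This gives $\E\max_{B_1}\langle e,G_1\rangle\le\sqrt{(1+\delta)/2}$.

If $c_*=1$, apply the lemma to a point of $B_2$ nearest to $G_2$. Then
$$\E\dist(G_2,B_2)^2\ge1-2\omega+2\omega^2-\delta\ge\tfrac12-\delta.$$
If $c_*=\frac12$, then $T_2$ is a contraction, uniformly for small $\lambda$, so $B_2$ lies in a ball of radius $O(\xi)$ about $0$. In both cases, the right side of (3.6) is at least
$$\frac1{\sqrt{2c_*}}-\frac1{\sqrt{2(c_*+\epsilon)}}$$
minus a term that tends to $0$ with $\delta$, $\xi$ and $1/n_1$. Fix $\delta$ and $\xi$ so that it stays bounded away from $0$. Outside an event of exponentially small probability, $AB_1$ misses $B_2$ and $\|A\|\le3$. Hence $r_A\ge\xi$ on the unit sphere.

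By dilation, $r_A(x)\ge\xi\|x\|$ holds with the same probability on any fixed sphere about $0$. Apply this to $O(N/\xi)$ radii in geometric progression. Since $r_A$ is $12$-Lipschitz when $\|A\|\le3$, we get, with the probability stated in the theorem,
$$r_A(x)\ge\tfrac12\xi\|x\|\qquad\text{for }2^{-N-1}\|x^0\|\le\|x\|\le\|x^0\|.\eqno(3.7)$$

Consider one step from $x$. Put $L=1+\lambda$, $y=T_1x$, $r=R_2(Ay)$ and $y'=y-\gamma A^*r$, so that $x^+=(x+y')/2$. By (3.3), $\|y\|\le L\|x\|$ and
$$2\langle r,Ay\rangle\ge\|r\|^2-(L^2-1)\|Ay\|^2.$$
Since $\gamma\|A\|^2\le\frac12$, it follows that $\|y'\|^2\le L^4\|x\|^2-\frac\gamma2\|r\|^2$. Therefore
$$\|x^+\|^2\le L^4\|x\|^2-\tfrac\gamma4\|r\|^2-\tfrac14\|x-y'\|^2.$$
We have $\|R_1x\|\le\|x-y'\|+\|r\|$ and $\|R_2(Ax)\|\le\|r\|+9\|R_1x\|$. So, for an absolute constant $c_0>0$,
$$\|x^+\|^2\le L^4\|x\|^2-c_0\,r_A(x)^2.$$

Now choose $\lambda\le\xi$ so small that $L^4-1\le\min\{1,c_0\xi^2/8\}$. For small $c>0$, each step contracts by the factor $1-c$ in the shell (3.7), and no step more than doubles the norm. A step from a point inside the inner sphere thus ends within $2^{-N}\|x^0\|\le(1-c)^N\|x^0\|$ of $0$. Induction on $k$ gives (3.5). $\square$

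\vspace{.3cm}
Far from the circle, a ratio $n_2/n_1$ smaller than $1$ still suffices.

\hd{Theorem 3.5.} {\it Take QVIPs of types $(a_i,b_i)$ with solutions $x_i^*$, where $a_2^2+b_2^2<1$. Put $\mu=\max\{a_1,b_1\}$ and $\omega_0=1-(1-\mu)^2/25$. Let $n_2\ge\omega_0n_1$ and let $A$ be Gaussian. There are $\alpha,\gamma,c,K>0$, depending only on the types, such that for each $N\ge1$ Iterative algorithm 2.2 for $\mathrm{Sp}(A)$ satisfies (3.5) with probability at least $1-KNe^{-cn_1}$.}

\hd{Proof.} Let $B_1$ be the set of unit vectors $e$ with $\langle R_1e,e\rangle\le(1-\mu)/5$. If it is nonempty, let $e$ maximize $\langle e,G_1\rangle$ over $B_1$, and put $\omega=\E\langle e,G_1\rangle$. Integration by parts and (3.3) give $\E\langle T_1G_1,G_1\rangle\le\mu$. Since $T_1$ is $\sqrt2$-Lipschitz and fixes $0$,
$$\tfrac45(1-\mu)\le\E\langle T_1e-T_1G_1,G_1\rangle+\E\langle T_1e,e-G_1\rangle\le4\sqrt{1-\omega}.$$
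Thus $\omega\le\omega_0$.

Apply (3.6) with $B_2=\{0\}$. For large $n_1$, outside an event of exponentially small probability, $\|A\|\le3$ and $\|Ae\|\ge(1-\sqrt{\omega_0})/2$ on $B_1$. Put $\Psi(x)=R_1x+\gamma A^*R_2(Ax)$. For every unit vector $e$,
$$\langle\Psi e,e\rangle\ge\langle R_1e,e\rangle+\gamma\Big(1-\sqrt{a_2^2+b_2^2}\Big)\|Ae\|^2,$$
and $\langle R_1e,e\rangle\ge-1$. For a large fixed $\gamma$, the right side is at least $(1-\mu)/5$ both on and off $B_1$.

The map $\Psi$ is $(3+18\gamma)$-Lipschitz. The same net of radii as before gives $\langle\Psi x,x\rangle\ge\frac1{10}(1-\mu)\|x\|^2$ throughout the shell (3.7). For small fixed $\alpha$, expanding $\|x-\alpha\Psi x\|^2$ gives a contraction there, and no step more than doubles the norm. We conclude as in Theorem 3.4. $\square$

\vspace{.3cm}
For the usual hypotheses on $f$, take $g=I$ and $\rho=\alpha/\beta^2$ in Theorem 3.1.

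\hd{Corollary 3.1.} {\it Let $f$ be $\alpha$-strongly monotone and $\beta$-Lipschitz on $\R^n$, with $0<\alpha<\beta$. Let $\|P_{C(x)}z-P_{C(y)}z\|\le\nu\|x-y\|$ for all $x,y,z$, with $0<\nu<1$. Then every $C^1$ manifold of solutions of the QVIP has codimension at least
$$n\big/\big\lfloor J\big(\sqrt{1-\alpha^2/\beta^2},\,\nu\big)\big\rfloor.$$}

On the diagonal, Theorem 3.2 takes an elementary form.

\hd{Corollary 3.2.} {\it Let $\cos\frac\pi{2j}<a_1=b_1<\cos\frac\pi{2j+2}$ for an integer $j\ge1$, and let $a_2^2+b_2^2<1$. The solution $x_1^*$ of $\mathrm{Sp}(A)$ is isolated for almost every $A$, for all semialgebraic problems of these types and all their solutions $x_i^*$, if and only if $n_2\ge n_1-\lceil n_1/j\rceil$.}

\hd{Remark 3.1.} Kazmi [3] suggested extending his method to split variational inclusions [17]. The dimension bound does not extend to them, because it depends on the symmetry of the derivative of a projection. In $\R^2=\mathbb C$, take $x-f(x)=\frac{1+\mathrm i}2x$ and $m(x)=\frac{1-\mathrm i}2x$. Replace $P_C$ by the resolvent of the maximal monotone map $u\mapsto\mathrm iu$. Then $a=b=1/\sqrt2$, but $T(x)=m(x)+\mathrm ix/(1+\mathrm i)=x$, so every point is a solution.

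\hd{Remark 3.2.} Sharpness in this paper refers to the class of type $(a,b)$, which is larger than the class with prescribed $\alpha,\beta,\nu$. We have not determined the largest Hausdorff dimension of the solution set for data that are not semialgebraic, nor the exact threshold for global linear convergence away from the circle $a^2+b^2=1$.

\hd{References}
\begin{enumerate}
\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations quasi-variationnelles stationnaires. C. R. Acad. Sci. Paris {\bf276}, 1279-1284 (1973)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms {\bf59}, 301-323 (2012)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
\item Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche {\bf49}, 313-331 (1994)
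\item Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. {\bf31}, 1383-1396 (2011)
\item Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
\item Alizadeh, Z, Jalilzadeh, A: Convergence analysis of non-strongly-monotone stochastic quasi-variational inequalities. arXiv:2401.03076 (2024)
\item Smith, G, Jalilzadeh, A: Residual feedback for transformed-state equilibrium seeking via general variational inequalities. arXiv:2609.36286 (2026)
\item Bernasconi, M, Castiglioni, M, Celli, A, Farina, G: Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248 (2024)
\item Gordon, Y: On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. Lecture Notes in Math. {\bf1317}, 84-106 (1988)
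\item Amelunxen, D, Lotz, M, McCoy, MB, Tropp, JA: Living on the edge: phase transitions in convex programs with random data. Inf. Inference {\bf3}, 224-294 (2014)
\item Bochnak, J, Coste, M, Roy, MF: Real Algebraic Geometry. Springer, Berlin, 1998
\item Clarke, FH: Optimization and Nonsmooth Analysis. Wiley, New York, 1983
\item Whittaker, ET, Watson, GN: A Course of Modern Analysis, 4th edn. Cambridge University Press, Cambridge, 1927
\item Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester, 1983
\item Vershynin, R: High-Dimensional Probability. Cambridge University Press, Cambridge, 2018; Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford, 2013
\item Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. {\bf150}, 275-283 (2011)
\end{enumerate}

\end{document}
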